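\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\rm T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Sharp Accuracy Threshold for the\\ Subspace Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projection carries any $L$ subspaces of dimension $d$ into a space of dimension $O(\eps^{-2}(d+\log L))$ and keeps their projection Frobenius-norm distances within a factor $1\pm\eps$. We ask how much can be gained by arbitrary nonlinear, data-dependent maps. The answer changes abruptly at $\eps_*=0.0873\ldots$, the root in $(0,1)$ of $(1+\eps)^4=16\eps$. For fixed $\eps\in(\eps_*,1/2)$, the optimal dimension has order $d+(\log L)/d$, and a data-independent nonlinear map attains it. For fixed $\eps<\eps_*$, order $\log L$ is necessary once $\log L$ exceeds a fixed power of $d$, so the entire gain disappears. For small $\eps$ and $L\ge\eps^{-Cd}$, we prove the lower bound $\Omega(\eps^{-2}\log L)$, which matches random projection up to a universal constant.
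\end{abstract}

\section{Introduction}

In the Union of Subspaces model, a data set is summarized by a collection of low-dimensional subspaces, and the difficulty of clustering or detection depends on their relative positions. \citet{JLG} proposed to solve such tasks after a random projection. They justified this by showing that all canonical angles among $L$ subspaces of dimension $d$ survive, up to a factor $1\pm\eps$, a projection to dimension
\begin{equation}\label{eq:JLG}
n=O\big(\eps^{-2}(d+\log L)\big),\qquad 0<\eps<1/2.
\end{equation}
This is their Canonical Angle Preserving (CAP) property. It implies the same guarantee for distances between subspaces, which is known as the subspace Restricted Isometry Property (RIP).

There is a reason to doubt that \eqref{eq:JLG} is optimal for distances. A point of $\R^n$ has $n$ degrees of freedom, but a $d$-dimensional subspace has $d(n-d)$. Counting them suggests that $\log L$ could be replaced by $(\log L)/d$. We show that this holds for distances preserved to within $9\%$, and fails for distances preserved to within $8\%$.

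\subsection{Random Projection and Its Known Limits}

For point sets the picture is complete. \citet{LN} and \citet{AK} proved lower bounds that apply to all maps, and \citet{Jain} matched them by a linear map for every choice of parameters. In the worst case, therefore, nonlinearity gains at most a constant factor for points.

Subspace RIP was established for Gaussian matrices by \citet{LG} and \citet{LLG}, and for more general matrices by \citet{XLG} and \citet{JLG}. These are upper bounds obtained from linear maps. Lower bounds for points do not carry over without loss, because a general map on subspaces need not come from any map on vectors. For example, it may send two subspaces that share $d-1$ dimensions to two subspaces that share none.

\subsection{Contributions}

We determine the exact accuracy $\eps_*$ at which nonlinear maps start to gain the factor $d$. Above $\eps_*$, we construct a \emph{graph embedding} whose dimension is optimal for all $d$ and $L$. When $\log L=d^2$, it needs dimension $O(d)$, whereas linear maps and maps with the CAP property need $\Omega(d^2)$. Below $\eps_*$, we construct families of subspaces on which no map gains more than a constant factor. At high accuracy we also show that the factor $\eps^{-2}$ in front of $\log L$ is necessary, uniformly in $d$.

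\subsection{Organization and Notations}

Section~\ref{sec:prelim} collects definitions and standard tools, and Section~\ref{sec:main} states the results. Section~\ref{sec:graph} describes and analyzes the graph embedding. Sections~\ref{sec:lower} and~\ref{sec:fine} prove the two lower bounds. Section~\ref{sec:conclusion} concludes.

The set of $d$-dimensional subspaces of $\R^N$ is $\Gr(d,N)$. We use the same letter for a subspace and its orthogonal projector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive universal constants that may change from line to line. Constants in $O(\cdot)$ are also universal, and $\asymp_\eps$ means equality up to factors depending only on $\eps$.

\section{Preliminary}\label{sec:prelim}

If $X,X'\in\Gr(d,N)$ have canonical angles $\theta_1\le\dots\le\theta_d$, their projection Frobenius-norm (or chordal) distance $D$ is given by
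\[
D(X,X')^2=\sum_{k=1}^d\sin^2\theta_k=\tfrac12\|X-X'\|_F^2=d-\tr(XX').
\]
For any orthonormal bases $U,U'$ of $X,X'$,
\begin{equation}\label{eq:basic}
\|X-X'\|=\sin\theta_d\le D(X,X')=\|(I-X')U\|_F\le\|U-U'\|_F.
\end{equation}

\begin{definition}
Let $\mathcal X\subset\Gr(d,N)$. A map $F:\mathcal X\to\Gr(d,n)$ is an \emph{$\eps$-embedding} if
\[
(1-\eps)D(X,X')\le D(F(X),F(X'))\le(1+\eps)D(X,X'),\qquad X,X'\in\mathcal X.
\]
Let $n(d,L,\eps)$ be the least $n$ such that, for every $N$, every family of at most $L$ elements of $\Gr(d,N)$ has an $\eps$-embedding into $\Gr(d,n)$.
\end{definition}

This is the requirement of \citet[Theorem 3]{JLG} for the distance $D$, so $n(d,L,\eps)$ satisfies \eqref{eq:JLG}.

We will often average projectors. If $Y_1,\dots,Y_k\in\Gr(d,n)$ have mean $\bar Y$, then for every matrix $K$,
\begin{equation}\label{eq:var}
\frac1k\sum_a\|Y_a-K\|_F^2=\|\bar Y-K\|_F^2+V,\qquad
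V=\frac1{k^2}\sum_{a,b}D(Y_a,Y_b)^2=\tr(\bar Y-\bar Y^2).
\end{equation}

Next let $Q\in\Gr(d,n)$ be a function of $d$ independent random variables. Its Hoeffding decomposition \citep{ES} is $Q=\sum_{S\subset[d]}Q_S$, where $Q_S$ depends only on the variables in $S$ and has mean zero in each of them. Thus $\E Q_SQ_{S'}=0$ for $S\ne S'$. Put $w_S=\E\|Q_S\|_F^2$. Let $Q'$ be an independent copy of $Q$, and let $Q^{(i)}$ be obtained by resampling only the $i$-th variable. Then
\begin{equation}\label{eq:hoeff}
\sum_Sw_S=d,\qquad w_\emptyset=d-\E D(Q,Q')^2,\qquad
\sum_S|S|w_S=\sum_{i=1}^d\E D(Q,Q^{(i)})^2 .
\end{equation}

\begin{lemma}\label{lem:conc}
Suppose a measurable function $f:SO(N)\to\R$ satisfies $|f(R)-f(R')|\le b(\|R-R'\|_F+1/N)$. Then its variance under Haar measure is at most $Cb^2/N$.
\end{lemma}
\begin{proof}
The function $\inf_{R'}\{f(R')+b\|R-R'\|_F\}$ is $b$-Lipschitz and differs from $f$ by at most $b/N$. A $b$-Lipschitz function on $SO(N)$ has variance at most $Cb^2/N$ \citep{GM,Ledoux}.
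\end{proof}

\begin{lemma}[{\citealp[Corollary 2.1]{AK}}]\label{lem:AK}
If $m^{-0.49}\le\eta\le0.1$, there are points $u_1,\dots,u_m$ in the unit ball of $\R^m$ with the following property. Whenever $u_1',\dots,u_m'\in\R^n$ satisfy $\big|\|u_j'-u_k'\|^2-\|u_j-u_k\|^2\big|\le\eta$ for all $j,k$, we have $n\ge c\eta^{-2}\log m$.
\end{lemma}

\section{The Optimal Dimension for Subspace RIP}\label{sec:main}

\subsection{Main Result}

Let $\eps_*=0.08737\ldots$ be the unique root in $(0,1)$ of $(1+\eps)^4=16\eps$.

\begin{theorem}\label{thm:upper}
For all $d\ge1$, $L\ge2$ and $\eps_*<\eps<1/2$,
\[
c\Big(d+\frac{\log L}{d}\Big)\le n(d,L,\eps)\le\frac{C}{(\eps-\eps_*)^2}\Big(d+\frac{\log L}{d}\Big).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:graph}.\end{proof}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that, for all $d\ge1$, $0<\eps<\eps_*$ and $\log L\ge d^C$,
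\[
n(d,L,\eps)\ge c\,(\eps_*-\eps)\log L .
\]
If in addition $\eps\le\eps_*-2/d$, then $n(d,L,\eps)\ge c\log L$.
\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

Combining these with \eqref{eq:JLG}, we obtain for $\log L\ge d^C$ that
\[
n(d,L,\eps)\asymp_\eps
\begin{cases}
\log L,&0<\eps<\eps_*,\\
(\log L)/d,&\eps_*<\eps<1/2.
\end{cases}
\]
At high accuracy, fewer subspaces suffice for the lower bound, and the dependence on $\eps$ can be determined as well.

\begin{theorem}\label{thm:fine}
There are universal constants $\eps_0,c,C>0$ such that, for all $d\ge1$, $0<\eps\le\eps_0$ and $L\ge\eps^{-Cd}$,
\[
c\,\eps^{-2}\log L\le n(d,L,\eps)\le C\eps^{-2}\log L .
\]
\end{theorem}
\begin{proof}The upper bound is \eqref{eq:JLG}. For the lower bound see Section~\ref{sec:fine}.\end{proof}

Since $n\ge d$ always holds, it follows that $n(d,L,\eps)\asymp_\eps d+\log L$ for all $d$ and $L$ when $\eps\le\eps_0$.

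\begin{remark}\label{rem:linear}
Neither linear maps nor maps that preserve every canonical angle can achieve Theorem~\ref{thm:upper}. Consider $X_a=W\oplus\R e_a$, $a\le L$, where $\dim W=d-1$ and the $e_a$ are orthonormal and orthogonal to $W$. Under either kind of map, any two images share $d-1$ dimensions. Hence $F(X_a)=F(X_1)-u_au_a\T+v_av_a\T$ for some unit vectors $u_a,v_a\in\R^n$. For $a\neq b$ we get $1/2\le D(F(X_a),F(X_b))\le\|u_a-u_b\|+\|v_a-v_b\|$. Comparing volumes gives $n\ge c\log L$.
\end{remark}

\subsection{Related Works}

The closest lower bounds are those of \citet{LN} and \citet{AK}. Applied through the Euclidean embedding of $\Gr(d,n)$ by projectors \citep{CHS}, they bound $n^2$ rather than $n$. Theorem~\ref{thm:fine} takes Lemma~\ref{lem:AK} as its input, and what is new there is a reduction that loses no function of $d$. The lower bounds of \citet{NN} concern random linear maps that preserve the vectors in a subspace. Those of \citet{ITS} concern manifolds mapped into Euclidean space. We know of no earlier lower bound of order $\log L$ for arbitrary maps into $\Gr(d,n)$ that is uniform in $d$, and no earlier threshold of the present kind.

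Our lower bounds may be viewed as approximate relatives of Wigner's theorem on Grassmannians. That theorem says that exact isometries come from isometries of the underlying space, apart from orthogonal complementation \citep{Molnar,Geher,PR}. We do not use it. Comparing the edges and diagonals of a product space goes back to \citet{Enflo}. Using concentration to make a map behave as if it were rotation invariant is in the spirit of \citet{GM}.

Random sketches of projectors were studied by \citet{SG} and, more recently, by \citet{DJ}. Their outputs are vectors, whereas ours must be $d$-dimensional subspaces at the original distances. The abundance of nearly orthogonal subspaces, compared with nearly orthogonal vectors, also underlies the identification codes of \citet{Winter}.

\section{Graph Embedding: A Nonlinear Compression}\label{sec:graph}

\subsection{Description of the Embedding}

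Fix $t\in(0,3/4]$ and an integer $m$, and put $a=\sqrt{t/(1-t)}$. Draw a linear map $\mathcal G:\R^{N\times N}\to\R^{m\times d}$ with independent $\mathcal N(0,1/m)$ coefficients. A subspace $X\in\Gr(d,N)$ is compressed as follows.
\begin{description}
\item[Step I.] Sketch its projector: $A=a\,\mathcal G(X/\sqrt d)$.
\item[Step II.] Output the graph $F(X)=\{(z,Az):z\in\R^d\}\in\Gr(d,d+m)$.
\end{description}
The gain comes from the product $md$ in the following failure probability.

\begin{lemma}\label{lem:graph}
Let $\kappa\in(0,1)$ and $m\ge C\kappa^{-2}d$. For any $X,X'$ at distance $D>0$, with probability at least $1-{\rm e}^{-c\kappa^2md}$,
\[
1-\kappa\le\frac{D(F(X),F(X'))}{D\sqrt{2t-t^2D^2/d}}\le1+\kappa .
\]
\end{lemma}

\begin{proof}
Write $X/\sqrt d$ and $X'/\sqrt d$ as $p_1\cos\phi\pm p_2\sin\phi$, where $p_1,p_2$ are orthonormal for the Frobenius inner product and $2d\sin^2\phi=D^2$. The $m\times2d$ matrix $G=[G_1,G_2]=[\mathcal G(p_1),\mathcal G(p_2)]$ has independent $\mathcal N(0,1/m)$ entries. The two sketches are $A,A'=a(G_1\cos\phi\pm G_2\sin\phi)$.

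The matrices $\binom{I}{A}(I+A\T A)^{-1/2}$ and $\binom{-A'^{\rm T}}{I}(I+A'A'^{\rm T})^{-1/2}$ are orthonormal bases of $F(X)$ and $F(X')^\perp$. Therefore
\[
D(F(X),F(X'))=2a\sin\phi\,f(G),\qquad
f(G):=\big\|(I+A'A'^{\rm T})^{-1/2}G_2(I+A\T A)^{-1/2}\big\|_F .
\]

First replace $G$ by a matrix $U$ with orthonormal columns. Then $A\T A=A'^{\rm T}A'=a^2I$ and $A\T A'=a^2\cos2\phi\,I$. Every canonical angle between the graphs has cosine $(1+a^2\cos2\phi)/(1+a^2)=1-tD^2/d$. Hence
\[
2a\sin\phi\,f(U)=D\sqrt{2t-t^2D^2/d},\qquad
f(U)^2=d(1-t)\Big(1-\frac{tD^2}{2d}\Big)\ge\frac d9 .
\]

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Apply this to $(1+z^2)^{-1/2}$, whose constant is below $1/2$, and to $\left(\begin{smallmatrix}0&A\\A\T&0\end{smallmatrix}\right)$. It follows that the contractions $(I+A\T A)^{-1/2}$ and $(I+AA\T)^{-1/2}$ are $1$-Lipschitz in $A$. Now pass from $f(G)$ to $f(U)$ one factor at a time, starting with the middle one. This gives
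\[
|f(G)-f(U)|\le(1+2a)\|G-U\|_F\le5\|G-U\|_F .
\]
So it suffices that $\rho(G):=\min_U\|G-U\|_F\le\kappa\sqrt d/15$.

By the singular value decomposition, $\rho(G)\le\|G\T G-I\|_F$. Thus $\E\rho(G)\le\sqrt{2d(2d+1)/m}\le\kappa\sqrt d/30$. Since $\rho$ is $1$-Lipschitz, Gaussian concentration \citep{Ledoux} bounds the failure probability by $\exp(-\kappa^2md/1800)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $t=(1+\eps_*)^2/2<3/4$. The equation for $\eps_*$ says that $t^2=4\eps_*$, so $2t-t^2=(1-\eps_*)^2$. Since $D^2\le d$, the factor $\sqrt{2t-t^2D^2/d}$ lies in $[1-\eps_*,1+\eps_*]$. Apply Lemma~\ref{lem:graph} with $\kappa=(\eps-\eps_*)/2$ and $m=\lceil C\kappa^{-2}(d+d^{-1}\log L)\rceil$. A union bound over pairs proves the upper bound.

For the lower bound, embed $L$ mutually orthogonal subspaces. By \eqref{eq:basic}, orthonormal bases of their images are $\sqrt d/2$-separated points in a ball of radius $\sqrt d$ in $\R^{nd}$. Hence
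\begin{equation}\label{eq:pack}
n(d,L,\eps)\ge\frac{\log L}{d\log5}\qquad\text{for every }\eps<1/2 .
\end{equation}
Together with $n\ge d$, this completes the proof. \qed

\begin{remark}
It matters that subspace RIP preserves distances at their original scale. If a common rescaling were allowed, Lemma~\ref{lem:graph} with $t=\kappa=\eps/2$ would give dimension $O(\eps^{-2}(d+d^{-1}\log L))$ at every accuracy. So a Grassmannian of that size can always store the distances, and counting alone cannot prove the lower bounds that follow.
\end{remark}

\section{The Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

If $\eps>\eps_*-2/d$, the theorem follows from \eqref{eq:pack}. Assume therefore that $\eps\le\eps_*-2/d$, which forces $d\ge23$. Put $\alpha=1-\eps$ and $\beta=1+\eps$. As a function of $\eps$, the quantity $2-\beta^2-2\sqrt{1-\alpha^2}$ vanishes at $\eps_*$ and has derivative at most $-2$. Thus
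\begin{equation}\label{eq:ab}
0.91\le\alpha\le1\le\beta\le1.088,\qquad 2-\beta^2-2\sqrt{1-\alpha^2}\ge4/d .
\end{equation}

The hard family consists of a fine net of a Grassmannian, together with many copies of the family in Remark~\ref{rem:linear}, which we call stars. If $n$ is small, the stars prevent the embedding from acting on the net like a linear map. The second inequality in \eqref{eq:ab} prevents it from acting like a graph embedding. A dimension count then excludes everything in between.

\subsection{Reducing to Maps on a Whole Grassmannian}

\begin{lemma}\label{lem:hub}
There is a universal constant $C_1$ with the following property. Suppose $Y_1,\dots,Y_q\in\Gr(d,n)$ have pairwise distances at least $0.91$, and $\log q\ge C_1n$. Then there is $Z\in\Gr(d,n)$ such that every $Y\in\Gr(d,n)$ with $\max_aD(Y,Y_a)\le1.09$ satisfies $D(Y,Z)^2\le0.8$.
\end{lemma}

\begin{proof}
We may assume that one such $Y$ exists. Then all $Y_a$ lie in a Frobenius ball of radius $2$. By Lemma~\ref{lem:cover} in Appendix~\ref{app:cover}, some $100$ of them are within $\delta=10^{-5}$ of each other in operator norm. Let $\bar Y$ and $V$ be as in \eqref{eq:var} for these $100$ subspaces. For every $Y$ as in the statement,
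\[
\|Y-\bar Y\|_F^2+V\le2(1.09)^2,\qquad V\ge0.99\,(0.91)^2,
\]
so $\|Y-\bar Y\|_F\le1.25$ and $V\le2.4$.

The matrix $\bar Y$ has $d$ eigenvalues in $[1-\delta,1]$, and the others lie in $[0,\delta]$. Let $Z$ be spanned by its top $d$ eigenvectors. Then $\|\bar Y-Z\|_F^2\le2\delta\tr(\bar Y-\bar Y^2)=2\delta V\le10^{-4}$. Hence $D(Y,Z)^2\le(1.26)^2/2<0.8$.
\end{proof}

\begin{proposition}\label{prop:rigid}
There is a universal integer $C_0\ge2$ with the following property. Let $d\ge23$ and $N=d^{C_0}$, and assume \eqref{eq:ab}. Then for no $n$ do there exist measurable maps $Q:\Gr(d,N)\to\Gr(d,n)$ and $Z:\Gr(d-1,N)\to\Gr(d,n)$ such that
\begin{align}
&\alpha D(X,X')-1/N\le D(Q(X),Q(X'))\le\beta D(X,X')+1/N&&\text{for all }X,X',\label{eq:coarse}\\
&D(Q(X),Z(W))^2\le0.8&&\text{whenever }W\subset X.\label{eq:hub}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower} from Proposition~\ref{prop:rigid}]
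Let $\xi=1/(3N)$, and take $\xi$-nets of $\Gr(d,N)$ and $\Gr(d-1,N)$ for the distance $D$. By a volume bound, each can be chosen with at most $(1+2\sqrt d/\xi)^{N^2}\le{\rm e}^{N^3}$ elements. Write $\hat X$ and $\hat W$ for nearest net points, with ties broken in a fixed order.

Let $q=\lfloor\sqrt L\rfloor$. Our family in $\R^{N+q}$ consists of the first net and all subspaces $\hat W\oplus\R e_{N+a}$, where $\hat W$ is in the second net and $a\le q$. It has at most ${\rm e}^{N^3}(1+q)\le L$ elements when $\log L\ge d^C$.

Suppose it has an $\eps$-embedding $F$ with $C_1n\le\log q$. Then $Q(X)=F(\hat X)$ satisfies \eqref{eq:coarse}. The subspaces $F(\hat W\oplus\R e_{N+a})$, $a\le q$, have pairwise distances at least $\alpha$. Lemma~\ref{lem:hub} assigns to them a subspace $Z(W)$, which depends only on $\hat W$.

If $W\subset X$, then $D(X,W\oplus\R e_{N+a})=1$. Therefore $D(Q(X),F(\hat W\oplus\R e_{N+a}))\le\beta(1+2\xi)\le1.09$ for all $a$, and \eqref{eq:hub} holds. This contradicts the proposition, so $n\ge c\log L$.
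\end{proof}

It remains to prove Proposition~\ref{prop:rigid}. Suppose that $Q$ and $Z$ exist. As $Q$ is not constant, $n>d$. In the rest of this section, $o(1)$ denotes a number of absolute value at most $Cd^CN^{-c}$, with constants independent of $n,\alpha,\beta$ and $C_0$. Only finitely many such estimates occur. We choose $C_0$ at the end so that all of them are below $d^{-10}$.

\subsection{The Part of the Image Determined by One Direction}

Let $x_1,\dots,x_d$ be independent uniform unit vectors in $\R^N$. Their span $X$ is uniform on $\Gr(d,N)$. Write $Q=Q(X)$, and set
\[
M=\E Q,\qquad M(x)=\E\,Q(\spn(x,x_2,\dots,x_d)).
\]
Let $\Pi$ project onto the span of $d$ leading eigenvectors of $M$, and let $\Pi^\perp=I-\Pi$. Define
\[
B(x)=\Pi^\perp M(x)\Pi^\perp,\qquad \lambda=\E\|B(x_1)\|,\qquad \sigma=\tr(\Pi M)/d .
\]
Note that $B(-x)=B(x)$, $0\preceq B(x)\preceq I$ and $\tr B(x)\le d$. Choose measurably a unit top eigenvector $v(x)$ of $B(x)$ in the range of $\Pi^\perp$. Then
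\begin{equation}\label{eq:v}
\E\big[\|Qv(x_1)\|^2\,\big|\,x_1\big]=\|B(x_1)\| .
\end{equation}
Thus $\lambda$ measures how well one direction of $X$ predicts a direction of $Q(X)$. For a linear isometry it is close to $1$.

By \eqref{eq:basic} and \eqref{eq:coarse}, for every fixed subspace $X$ and all $R,R'\in SO(N)$,
\[
\|Q(RX)-Q(R'X)\|\le2\big(\|R-R'\|_F+1/N\big).
\]
By averaging, $R\mapsto B(Rx)$ obeys the same bound. Averages, differences and products of boundedly many such contractions obey it with a larger universal constant. Lemma~\ref{lem:conc} therefore gives the following.
\begin{quote}
$(\star)$ For any such matrix function of a Haar rotation $R$, its operator norm and each entry in a fixed orthonormal basis have variance $O(1/N)$. If its rank is always at most $d$, its trace has variance $O(d^2/N)$.
\end{quote}

\begin{lemma}\label{lem:sum}
We have $\|\E B(x_1)\|=o(1)$ and $\E\big\|\sum_{i=1}^dB(x_i)\big\|\le\lambda+o(1)$.
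\end{lemma}

\begin{proof}
Since $\E B(x_1)=\Pi^\perp M\Pi^\perp$, its norm $\mu$ is the $(d+1)$-th eigenvalue of $M$. Compress $Q$ and $M$ to the span of $d+1$ leading eigenvectors of $M$. The first compression is singular, and the second has least eigenvalue $\mu$. Their Frobenius distance is thus at least $\mu$, and $(\star)$ gives $\mu^2\le C(d+1)^2/N$.

Put $B_i=B(x_i)$. The matrix $\sum_iB_i$ has the same norm as the block matrix $(B_i^{1/2}B_j^{1/2})_{i,j}$. Hence
\[
\Big\|\sum_iB_i\Big\|\le\max_i\|B_i\|+\Big(\sum_{i\ne j}\tr B_iB_j\Big)^{1/2}.
\]
The first term has mean at most $\lambda+o(1)$ by $(\star)$. For $i\ne j$, independence gives $\E\tr B_iB_j\le\mu d=o(1)$.
\end{proof}

\subsection{A Two-sided Bound of $\lambda$}

\begin{lemma}\label{lem:lambda}
We have $\lambda\ge3/d$ and
\begin{equation}\label{eq:two}
2-\beta^2-2\sigma-o(1)\le\lambda\le0.8+o(1).
\end{equation}
\end{lemma}

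\begin{proof}
Let $g=\E\|B(x_1)\|_F^2$. Conditioning on $x_i$ shows that $g=\E\tr(QB(x_i))$ for every $i$. Summing over $i$ and using $\tr Q=d$ and Lemma~\ref{lem:sum}, we get $g\le\lambda+o(1)$.

Apply \eqref{eq:hoeff} to $Q$ as a function of $x_1,\dots,x_d$. Resampling one vector moves $X$ by at most $1$, so
\begin{equation}\label{eq:energy}
d\beta^2+o(1)\ge\sum_S|S|w_S\ge2d-2\|M\|_F^2-\sum_iw_{\{i\}} .
\end{equation}
Split $Q_{\{i\}}=M(x_i)-M$ into four blocks according to $\Pi$ and $\Pi^\perp$. The Hoeffding decomposition is orthogonal within each block. Therefore
\begin{align*}
\sum_i\E\|\Pi Q_{\{i\}}\Pi\|_F^2&\le\E\|\Pi(Q-M)\Pi\|_F^2=o(1),\\
\sum_i\E\|\Pi Q_{\{i\}}\Pi^\perp\|_F^2&\le\E\|\Pi Q\Pi^\perp\|_F^2=d\sigma-\E\|\Pi Q\Pi\|_F^2\le d\sigma-\|\Pi M\Pi\|_F^2,\\
\sum_i\E\|\Pi^\perp Q_{\{i\}}\Pi^\perp\|_F^2&\le dg .
\end{align*}
The first line uses $(\star)$. The second uses $Q^2=Q$, and it is counted twice. Lemma~\ref{lem:sum} and $\tr M=d$ give $\|M\|_F^2=\|\Pi M\Pi\|_F^2+o(1)$. Substituting into \eqref{eq:energy} yields $\beta^2\ge2-2\sigma-g-o(1)$, which proves the left side of \eqref{eq:two}.

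Independent uniform subspaces satisfy $\E D(X,X')^2=d-d^2/N$. By \eqref{eq:hoeff} and \eqref{eq:coarse}, $\|M\|_F^2\le(1-\alpha^2)d+o(1)$. Hence $\sigma\le\|M\|_F/\sqrt d\le\sqrt{1-\alpha^2}+o(1)$, and \eqref{eq:ab} gives $\lambda\ge4/d-o(1)\ge3/d$.

For the right side, put $v=v(x_1)$ and $Z=Z(\spn(x_2,\dots,x_d))$. Since $Z$ is independent of $x_1$,
\[
\E\big[\|B(x_1)\|\,\|Zv\|^2\big]\le\E\tr(ZB(x_1))\le d\,\|\E B(x_1)\|=o(1).
\]
By $(\star)$ we may replace $\|B(x_1)\|$ by $\lambda\ge3/d$, so $\E\|Zv\|^2=o(1)$. By \eqref{eq:basic} and \eqref{eq:hub}, $\|Qv\|\le\sqrt{0.8}+\|Zv\|$. Now \eqref{eq:v} gives $\lambda=\E\|Qv\|^2\le0.8+o(1)$.
\end{proof}

\subsection{The Mean Projector Is Negligible}

The next lemma rests on a dimension count. Symmetric matrices on a $d$-dimensional space form a space of dimension $r=d(d+1)/2$. A nonzero rotation-invariant space of even, mean-zero functions on $S^{d-1}$ has dimension at least $r-1$.

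\begin{lemma}\label{lem:dich}
We have $\|M\|=o(1)$.
\end{lemma}

\begin{proof}
Let $X_0=\R^d\subset\R^N$, and give its unit sphere $S^{d-1}$ the uniform probability measure. For $R\in SO(N)$ and $y\in S^{d-1}$, define
\[
Q_R=Q(RX_0),\qquad \bar B_R=\int B(Ry)\,dy,\qquad T_R(y)=Q_R\big(B(Ry)-\bar B_R\big)Q_R .
\]
Let $\mathcal E_R$ be the $r$-dimensional space of symmetric matrices $K$ with $K=Q_RKQ_R$, equipped with the Frobenius norm. Define
\[
\mathcal T_R:\mathcal E_R\to L^2(S^{d-1}),\qquad(\mathcal T_RK)(y)=\tr(KT_R(y)).
\]
The positive operator $\mathcal K_R=\mathcal T_R\mathcal T_R^*$ has kernel $\tr(T_R(y)T_R(y'))$ and rank at most $d^2$. Take $R$ Haar distributed and put $\mathcal K=\E\mathcal K_R$. Applying $(\star)$ to the kernel at each pair $(y,y')$ and integrating, we obtain
\begin{equation}\label{eq:K}
\E\|\mathcal K_R-\mathcal K\|^2=o(1).
\end{equation}

\emph{The top eigenvalue of $\mathcal K$ is not small.} For fixed $y$, the pair $(RX_0,Ry)$ has the law of $(X,x_1)$. Since $B(x)\succeq\|B(x)\|v(x)v(x)\T$, equation \eqref{eq:v} gives
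\[
\E\|Q_RB(Ry)Q_R\|\ge\E\big[\|B(x_1)\|\,\|Qv(x_1)\|^2\big]=\E\|B(x_1)\|^2\ge\lambda^2 .
\]
Given $X$, each $x_i$ is uniform on the unit sphere of $X$. So $\bar B_R$ has the law of $\E[d^{-1}\sum_iB(x_i)\mid X]$, and Lemma~\ref{lem:sum} gives $\E\|\bar B_R\|\le\lambda/d+o(1)$. As $\lambda\ge3/d$,
\[
\E\|T_R(y)\|\ge\lambda(\lambda-1/d)-o(1)\ge2d^{-2}.
\]
Therefore $\E\tr\mathcal K_R\ge4d^{-4}$ and $\E\|\mathcal K_R\|\ge4d^{-6}$. By \eqref{eq:K}, $\|\mathcal K\|\ge2d^{-6}$.

\emph{Its multiplicity is at least $r-1$.} For $O\in SO(d)\subset SO(N)$ we have $T_{RO}(y)=T_R(Oy)$. Hence $\mathcal K$ commutes with rotations of $S^{d-1}$. Its range consists of even functions of mean zero. The spaces of spherical harmonics are irreducible and pairwise inequivalent, so the top eigenspace contains all harmonics of some even degree $\ell\ge2$. The dimension of that space increases with $\ell$ and equals $r-1$ for $\ell=2$.

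\emph{Two matrices are almost annihilated.} Let $w$ be a unit top eigenvector of $M$. Then
\[
(\mathcal T_RQ_R)(y)=\tr T_R(y),\qquad \big(\mathcal T_R(Q_Rww\T Q_R)\big)(y)=w\T T_R(y)w .
\]
The matrix $\E T_R(y)$ does not depend on $y$ and integrates to zero, so it vanishes. By $(\star)$, both functions above have expected squared $L^2$ norm $o(1)$. Also $h=w\T Q_Rw$ has mean $\|M\|$ and variance $o(1)$. By \eqref{eq:K} and Markov's inequality, we can fix one $R$ for which
\[
\|\mathcal K_R-\mathcal K\|,\qquad\|\mathcal T_RQ_R\|,\qquad\|\mathcal T_R(Q_Rww\T Q_R)\|,\qquad\big|h-\|M\|\big|
\]
are all $o(1)$. If $h=0$ we are done. Otherwise write $Q_Rww\T Q_R=hzz\T$, where $z$ is a unit vector in $Q_R$.

By Weyl's inequality, $\mathcal T_R$ has at least $r-1$ singular values of size $d^{-3}$ or more. Thus every two-dimensional subspace of $\mathcal E_R$ contains a unit element $K$ with $\|\mathcal T_RK\|\ge d^{-3}$. Apply this to the span of $zz\T$ and $Q_R-zz\T$. These matrices are orthogonal and have Frobenius norm at least $1$, so $K=b_1zz\T+b_2(Q_R-zz\T)$ with $|b_1|,|b_2|\le1$. Since $h\le1$,
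\[
hd^{-3}\le h\|\mathcal T_RK\|\le\|\mathcal T_RQ_R\|+2\|\mathcal T_R(hzz\T)\|=o(1).
\]
Hence $h=o(1)$, and so $\|M\|=o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

By Lemma~\ref{lem:dich}, $\sigma\le\|M\|=o(1)$. Then \eqref{eq:two} gives $2-\beta^2\le0.8+o(1)$. But \eqref{eq:ab} gives $2-\beta^2>0.81$. This contradiction proves the proposition, and with it Theorem~\ref{thm:lower}. \qed

\begin{remark}
Some authors, including \citet{XLG}, put the factors $1\pm\eps$ on $D^2$ instead of $D$. In that convention the threshold is $3-2\sqrt2$. For the upper bound, take $t=2-\sqrt2$ in Lemma~\ref{lem:graph}. For the lower bound, take $\alpha^2=1-\eps$ and $\beta^2=1+\eps$, which satisfy \eqref{eq:ab} whenever $\eps\le3-2\sqrt2-4/d$.
\end{remark}

\section{The Proof of Theorem~\ref{thm:fine}}\label{sec:fine}

Throughout this section, $\eps$ is below a small universal constant and $q=\lceil1/\eps\rceil$. Take orthonormal vectors $e_{i,a}$, $i\in[d]$, $a\in[q]$, and let
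\[
X_s=\spn(e_{1,s_1},\dots,e_{d,s_d}),\qquad s\in[q]^d .
\]
Then $D(X_s,X_{s'})^2$ is the Hamming distance between $s$ and $s'$. Varying one coordinate of $s$ gives $q$ subspaces that share a $(d-1)$-dimensional subspace, which we call a \emph{core}. We first show that every embedding approximately respects some core. We then attach a hard set of lines to every core.

\subsection{Some Core Is Preserved}

\begin{lemma}\label{lem:core}
Let $F$ be an $\eps$-embedding of $\{X_s\}$ into $\Gr(d,n)$. Then there are a core $W$ and $P\in\Gr(d-1,n)$ such that $\|\bar Q-P\|_F=O(\sqrt\eps)$, where $\bar Q$ is the mean of the $q$ projectors $F(X_s)$ with $X_s\supset W$.
\end{lemma}

\begin{proof}
Let $s$ be uniform, $Q=F(X_s)$ and $M=\E Q$. By \eqref{eq:hoeff},
\[
\|M\|_F^2\le d-(1-\eps)^2(1-1/q)d\le3\eps d,\qquad\sum_S|S|w_S\le(1+3\eps)d .
\]
It follows that $\sum_{|S|\ge2}|S|w_S\le2\sum_{|S|\ge2}(|S|-1)w_S\le12\eps d$.

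Let $M_i$ be the average of $Q$ over $s_i$ alone. Write $Q=M_i+A_i+H_i$, where $A_i=Q_{\{i\}}$ and $H_i=\sum_{S\ni i,\,|S|\ge2}Q_S$. Put $K_i=\E A_i^2\succeq0$. Since $\sum_S\E Q_S^2=\E Q^2=M$, we have $\sum_iK_i\preceq M\preceq I$. Therefore
\[
\sum_i\E\|H_i\|_F^2\le12\eps d,\qquad
\sum_i\E\|MA_i\|_F^2=\tr\Big(M^2\sum_iK_i\Big)\le3\eps d,
\]
and $\sum_i\|K_i\|_F^2\le\|\sum_iK_i\|_F^2\le\|M\|_F^2\le3\eps d$. Fix an index $i$ with
\[
\E\|H_i\|_F^2+\E\|MA_i\|_F^2+\|K_i\|_F^2\le18\eps .
\]

The identity $Q=Q^2$ reads
\[
Q=(M_i+A_i)^2+\big[QH_i+H_i(M_i+A_i)\big].
\]
The bracket has Frobenius norm at most $3\|H_i\|_F$, because $Q$, $M_i$ and $A_i$ are contractions. Apply the orthogonal projection $f\mapsto\E[f\mid s_i]-\E f$. It sends $Q$ to $A_i$, and it sends $(M_i+A_i)^2$ to $MA_i+A_iM+A_i^2-K_i$. Thus $\E\|A_i-A_i^2\|_F^2=O(\eps)$.

Fix $s$ at which $\|A_i-A_i^2\|_F+\|H_i\|_F=O(\sqrt\eps)$. Let $W$ be the core determined by $s$ and $i$, so that $\bar Q=M_i$. Every real number $z$ is within $2|z-z^2|$ of $\{0,1\}$. Hence $Q-\bar Q=A_i+H_i$ is within Frobenius distance $O(\sqrt\eps)$ of a projector. By \eqref{eq:var}, $\|Q-\bar Q\|_F^2=1+O(\eps)$, so that projector has rank one. Writing it as $vv\T$, we have
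\[
\|\bar Q-(Q-vv\T)\|_F=O(\sqrt\eps).
\]
Let $u$ be a unit vector in $Q$ nearest to $v$, at angle $\theta$ from it, and set $P=Q-uu\T$. Both $u$ and $v$ are orthogonal to $P$. So $Q-vv\T=P+(uu\T-vv\T)$ has the eigenvalue $-\sin\theta$. Since $\bar Q\succeq0$, this forces $\sin\theta=O(\sqrt\eps)$. As $\|uu\T-vv\T\|_F=\sqrt2\sin\theta$, the lemma follows.
\end{proof}

\subsection{Reducing to Points}

Let $m=\lfloor\sqrt L\rfloor$ and $\eta=C_2\eps$, where $C_2$ is a universal constant fixed below. Take $u_1,\dots,u_m$ from Lemma~\ref{lem:AK}, set $u_0=0$, and define the unit vectors
\[
y_j=\Big(u_j/2,\ \sqrt{1-\|u_j\|^2/4}\Big)\in\R^{m+1},\qquad0\le j\le m .
\]
Each is within $30^\circ$ of $y_0$. Take $q$ isometric copies $\{y_j^a\}_j$, $a\in[q]$, in spaces orthogonal to each other and to all $X_s$. Our family consists of the $X_s$ and all subspaces $W\oplus\R y_j^a$, where $W$ is a core. It has at most $q^d+dq^d(m+1)$ elements. If $L\ge\eps^{-Cd}$, this is at most $L$, and the hypothesis of Lemma~\ref{lem:AK} holds.

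Let $F$ be an $\eps$-embedding of the family. Take $W,P,\bar Q$ from Lemma~\ref{lem:core}, and let $Q_1,\dots,Q_q$ be the projectors averaged in $\bar Q$. For each $a$, let $Y^a$ be the subspace farthest from $P$ in Frobenius norm among $F(W\oplus\R y_j^a)$, $0\le j\le m$. Let $\bar Y$ be the mean of the $Y^a$.

The $2q$ subspaces $Y^a,Q_b$ have pairwise distances $1+O(\eps)$. So each of the two groups has $V=1+O(\eps)$ in \eqref{eq:var}. Applying \eqref{eq:var} twice,
\[
\|\bar Y-\bar Q\|_F^2=\frac1{q^2}\sum_{a,b}\|Y^a-Q_b\|_F^2-2+O(\eps)=O(\eps).
\]
Thus $\|\bar Y-P\|_F^2=O(\eps)$, and \eqref{eq:var} gives $q^{-1}\sum_a\|Y^a-P\|_F^2\le1+O(\eps)$. Hence there is a copy $a$ in which every $Y_j=F(W\oplus\R y_j^a)$ satisfies $\|Y_j-P\|_F^2\le1+O(\eps)$.

Since $\dim Y_j>\dim P$, there is a unit vector $z_j\in Y_j$ orthogonal to $P$. Write $Y_j=P+z_jz_j\T+\Delta_j$. Then $\Delta_jz_j=0$, so $\|\Delta_j\|_F^2=\|Y_j-P\|_F^2-1=O(\eps)$. Moreover $P+\Delta_j$ is a projector and $Pz_k=0$, so
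\[
z_k\T\Delta_jz_k=\|(P+\Delta_j)z_k\|^2=\|\Delta_jz_k\|^2=O(\eps).
\]
Expanding $\|Y_j-Y_k\|_F^2$ now gives $D(Y_j,Y_k)^2=1-\langle z_j,z_k\rangle^2+O(\eps)$. The original squared distance is $1-\langle y_j,y_k\rangle^2$, and so
\[
\langle z_j,z_k\rangle^2=\langle y_j,y_k\rangle^2+O(\eps).
\]

Choose signs so that $\langle z_j,z_0\rangle>0$. Each $z_j$ is then less than $45^\circ$ from $z_0$, so all $\langle z_j,z_k\rangle$ are positive. As $\langle y_j,y_k\rangle\ge1/2$, we get $\langle z_j,z_k\rangle=\langle y_j,y_k\rangle+O(\eps)$. Consequently the points $u_j'=2(z_j-\langle z_j,z_0\rangle z_0)\in\R^n$ satisfy
\[
\langle u_j',u_k'\rangle=\langle u_j,u_k\rangle+O(\eps).
\]
The implied constant depends neither on the $u_j$ nor on $C_2$. Choose $C_2$ so that the resulting error in squared distances is at most $\eta$. Lemma~\ref{lem:AK} then yields $n\ge c\eps^{-2}\log L$. \qed

\section{Conclusion}\label{sec:conclusion}

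Whether random projection is an optimal way to preserve distances among many subspaces depends on the accuracy required. Above $\eps_*$, the graph embedding divides the term $\log L$ by $d$, and no map does better. Below $\eps_*$, no map gains more than a factor depending on $\eps$. The graph embedding takes whole subspaces as input, so it applies when the subspaces are known or have already been estimated.

Our results do not settle the critical value $\eps=\eps_*$ itself. For $\eps_0<\eps<\eps_*$, they also leave open the intermediate range $d\ll\log L<d^C$.

\appendix
\section{Covering Argument}\label{app:cover}

\begin{lemma}\label{lem:cover}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that the symmetric $n\times n$ matrices of Frobenius norm at most $2$ can be covered by ${\rm e}^{C_\delta n}$ sets of operator-norm diameter at most $\delta$.
\end{lemma}

\begin{proof}
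Discard the eigenvalues of absolute value below $\delta/4$. At most $k=\lceil64/\delta^2\rceil$ remain. Round each remaining eigenvalue to a $\delta/(20k)$-net of $[-2,2]$, and its eigenvector to a $\delta/(20k)$-net of the unit sphere. Each rank-one term moves by at most $\delta/(4k)$, so the total error in operator norm is at most $\delta/2$. The number of possible outcomes is at most $(Ck/\delta)^{k(n+1)}$.
\end{proof}

\end{document}
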